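# The Optimal Convergence Constant of Anytime Algorithms for Univariate Hölder Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global optimization algorithm is *anytime* if the tolerance determines when it stops but not where it evaluates. We find the exact asymptotic cost of the best anytime algorithm on each univariate Hölder function that is flat at its maximizers and has regularly varying level sets, in a sense made precise below. Smooth functions with nondegenerate interior maxima are included. The cost, measured as an upper limit as the tolerance tends to zero, is an explicit multiple $c\in(1,1/\ln2)$ of the cost of a best possible algorithm. The lower bound holds even for randomized algorithms that know the function. One deterministic branch-and-bound algorithm, given only the Hölder constants, attains it on the whole class. At nondegenerate interior maxima, the algorithm of Gourdin, Jaumard and Ellaia does not.

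**Key words:** Global optimization, Hölder functions, anytime algorithms, instance optimality.

## 1. Introduction

Let $f$ be a real function on an interval $R=[a,b]$ such that, for known constants $L>0$ and $\alpha\ge1$,

$$|f(x)-f(y)|\le L|x-y|^{1/\alpha}\qquad(x,y\in R).\tag{1}$$

We wish to enclose its maximum $f^*$ between an observed value and a proved upper bound at most $\varepsilon$ apart, using few evaluations. Gourdin, Jaumard and Ellaia [7] adapted the method of Piyavskii [13] and Shubert [14] to this problem. Their main theorem states that the two bounds of their algorithm $HOL^1$ converge to $f^*$, and it gives no rate. In their experiments, $HOL^1$ used about $1.4\,N_{best}$ evaluations, where $N_{best}$ is the number needed by a best possible algorithm, which knows both $f$ and $\varepsilon$.

More is known for $\alpha=1$. Following Danilin [4], Hansen, Jaumard and Lu [9] proved the sharp worst-case bound $4N_{best}+1$ for Piyavskii's algorithm, and estimated $N_{best}$ by an integral. Bouttier *et al.* [2] and Bachoc, Cesari and Gerchinovitz [1] extended the integral estimates to all dimensions, and Zhao [15] removed a logarithm from the lower bound. For exact evaluations, these results determine the optimal cost on a given function up to constant factors. For Hölder functions, further algorithms are given in [11] and worst-case rates in [6].

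Algorithm $HOL^1$ is *anytime*: it produces one sequence of evaluation points, and $\varepsilon$ only determines where the sequence is cut. Our purpose is to find the best convergence that such a sequence can have, including the constant. We assume that, as seen from the maximizers, (1) is strict and becomes infinitely slack at short distances. We also assume that the measure of $\{f\ge f^*-\delta\}$ varies regularly with an index $d\in(0,\alpha)$. These are Assumptions (A1)–(A3) below. Nondegenerate interior maxima satisfy them with $d=1/2$. Under these assumptions we prove two results, with an explicit constant $c(\alpha,d)$.

* Every anytime algorithm needs a number $N(\varepsilon)$ of evaluations with $\limsup_{\varepsilon\to0}N(\varepsilon)/N_{best}(\varepsilon)\ge c(\alpha,d)$ (Theorem 1).
* A new algorithm $HOL^*$, which knows neither $f$ nor $d$, has $N(\varepsilon)/N_{best}(\varepsilon)\to c(\alpha,d)$ (Theorem 2).

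Like $HOL^1$, the new algorithm also converges for every function satisfying (1). For $d=1/2$ and the values $\alpha=1,\ 4/3,\ 2$ used in the main experiments of [7], the constant is about $1.34$, $1.41$ and $1.44$. Thus a loss of the size observed there is asymptotically unavoidable for anytime algorithms.

The closest precursor of Theorem 1 is the theorem of de Bruijn and Erdős [3] on the largest gap of a sequence. It corresponds to a constant $f$ and gives the factor $1/\ln2$; see also Li [12] on nested quantizers. In our problem the required spacing depends on the position, and away from the maximizers it stops shrinking. This leads to a splitting problem whose cost is first convex and then concave. The purely convex and purely concave cases are classical [8], [5], and our branching rule adapts the power-of-two rule of the concave case. Periodic series like the one defining $c(\alpha,d)$ are familiar from divide-and-conquer recurrences [10].

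Section 2 defines the constant and estimates $N_{best}$. Section 3 proves the lower bound, and Section 4 describes and analyzes $HOL^*$. Section 5 compares it with $HOL^1$. An auxiliary proof is left to the appendix.

## 2. A Framework for Comparing Anytime Algorithms

### 2.1. Notation

After dividing $f$ and $\varepsilon$ by $L$, we take $L=1$. Put $\beta=1/\alpha$, $\Delta=f^*-f$ and

$$r_\varepsilon(x)=(\Delta(x)+\varepsilon)^\alpha,\qquad I(\varepsilon)=\int_R\frac{dx}{2r_\varepsilon(x)}.$$

Let $\mu(\delta)$ be the Lebesgue measure of $\{\Delta\le\delta\}$, and let $M(\varepsilon)=\mu(\varepsilon)\varepsilon^{-\alpha}$.

For a finite nonempty set $S\subset R$, define

$$\operatorname{gap}(S)=\max_{x\in R}\min_{y\in S}\{f(y)+|x-y|^\beta\}-\max_{y\in S}f(y).$$

The inner minimum satisfies (1) and agrees with $f$ on $S$. Hence no smaller upper bound on $f^*$ follows from the values on $S$. If $\operatorname{gap}(S)\le\varepsilon$, then

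$$\text{for every } z\in R \text{ there is } y\in S \text{ with } |y-z|\le r_\varepsilon(y).\tag{2}$$

The converse holds when $S$ contains a maximizer.

Let $N_{best}(\varepsilon)$ be the least size of a set with gap at most $\varepsilon$. For a sequence $x_1,x_2,\dots$ in $R$, let $N(\varepsilon)$ be the least $k$ with $\operatorname{gap}(\{x_1,\dots,x_k\})\le\varepsilon$, or $+\infty$ if there is none.

Finally, for $y,\tau>0$, let $\lfloor y\rfloor_\tau$ be the largest number $2^j\tau$, $j\in\mathbb Z$, not exceeding $y$.

### 2.2. Assumptions

**(A1)** $\Delta(y)<|y-x^*|^\beta$ for every maximizer $x^*$ and every $y\ne x^*$.

**(A2)** The supremum of $|f(x)-f(y)|/|x-y|^\beta$ over $\Delta(x)\le\delta$ and $0<|x-y|\le\delta$ tends to $0$ with $\delta$.

**(A3)** For some $d\in(0,\alpha)$ and every $s>0$, $\mu(s\delta)/\mu(\delta)\to s^d$ as $\delta\to0$.

Assumption (A1) holds if $L$ exceeds the least valid constant. It also holds if $f'(x^*)=0$ at every maximizer. Indeed, equality at $y$ would force $\Delta(z)\ge\beta|y-x^*|^{\beta-1}|z-x^*|$ for $z$ between $x^*$ and $y$. Assumption (A2) holds if, near its maximizers, $f$ is Hölder with an exponent larger than $\beta$. It holds as well if $f$ is $C^1$ there and $f'$ vanishes at the maximizers.

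We call $f$ *nondegenerate* if it has finitely many maximizers, all interior, and is $C^2$ near each of them with $f''(x^*)<0$. Such a function satisfies (A1)–(A3) with $d=1/2$, for any pair $(L,\alpha)$ for which (1) holds. Maxima of higher order $p$ give $d=1/p$. Plateaus at the level $f^*$ are not covered, nor are kinks at a maximizer when $\alpha=1$.

### 2.3. The constant

Put $\nu=\alpha-d$ and, for $\ell>0$,

$$w(\ell)=\big(\max\{\ell^\beta-1,0\}\big)^\nu,\qquad P_\nu(\ell)=\sum_{j\in\mathbb Z}\frac{w(2^j\ell)}{2^j\ell}.$$

The series converges locally uniformly because $\beta\nu<1$, and $P_\nu(2\ell)=P_\nu(\ell)$. With $\mathrm B$ denoting Euler's beta function, define

$$m=\min_{1\le\ell\le2}P_\nu(\ell),\qquad c(\alpha,d)=\frac{m}{\nu\,\mathrm B(d,\nu)}.\tag{3}$$

The following facts are proved in the appendix.

PROPOSITION 1. *Modulo powers of two, $P_\nu$ has a unique minimizer $t(\nu)$, which depends continuously on $\nu\in(0,\alpha)$ and equals $1$ for $\nu\le1$. For every $t>0$,*

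$$\int_0^\infty\frac{s^{d-1}\,ds}{\lfloor(1+s)^\alpha\rfloor_{ts^\alpha}}=\frac{P_\nu(t)}{\nu}.\tag{4}$$

*Moreover, $1<c(\alpha,d)<1/\ln2$.*

### 2.4. The best possible algorithm

We first record some standard consequences of (A3). The image of the measure $dx/\mu(\varepsilon)$ under $\Delta/\varepsilon$ has distribution function $\mu(s\varepsilon)/\mu(\varepsilon)\to s^d$. Hence, if $\varphi$ is bounded, has bounded support and has finitely many discontinuities,

$$\frac1{\mu(\varepsilon)}\int_R\varphi(\Delta/\varepsilon)\,dx\longrightarrow d\int_0^\infty\varphi(s)s^{d-1}ds.\tag{5}$$

Fix $d'\in(d,\alpha)$. Iterating (A3) with $s=2$ and using the boundedness of $\mu$, we get $\mu(2^j\varepsilon)\le C2^{jd'}\mu(\varepsilon)$ for small $\varepsilon$ and all $j\ge0$. Summing over dyadic layers of $\Delta$, and using $\mu(\varepsilon/K)/\mu(\varepsilon)\to K^{-d}$, gives

$$\lim_{K\to\infty}\limsup_{\varepsilon\to0}\frac1{M(\varepsilon)}\int_{\Delta\notin[\varepsilon/K,K\varepsilon]}\frac{dx}{r_\varepsilon}=0.\tag{6}$$

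The same iteration gives $\ln M(\varepsilon)/\ln(1/\varepsilon)\to\nu$. In particular, $M(\varepsilon)\to\infty$.

LEMMA 1. *Assume (A1) and (A2). For every $\eta>0$ there is $\delta_0>0$ with the following property. If $\Delta(z)\le\delta_0$, $0\le\varepsilon\le\delta_0$ and $|y-z|\le r_\varepsilon(y)$, then $r_\varepsilon(y)\le(1+\eta)r_\varepsilon(z)$.*

*Proof.* Otherwise there are counterexamples $(y_n,z_n,\varepsilon_n)$ with $\varepsilon_n\to0$, $y_n\to y$, and $z_n$ tending to a maximizer $x^*$. In the limit, $|y-x^*|^\beta\le\Delta(y)$, so $y=x^*$ by (A1). Then (A2) gives

$$\Delta(y_n)-\Delta(z_n)\le o(1)|y_n-z_n|^\beta\le o(1)(\Delta(y_n)+\varepsilon_n).$$

This contradicts $r_{\varepsilon_n}(y_n)>(1+\eta)r_{\varepsilon_n}(z_n)$. ∎

The next proof adapts the integral estimates of [9] and [15].

PROPOSITION 2. *Under (A1)–(A3), as $\varepsilon\to0$,*

$$N_{best}(\varepsilon)\sim I(\varepsilon)\sim\tfrac d2\,\mathrm B(d,\nu)M(\varepsilon).$$

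*Proof.* The second equivalence follows from (5), (6) and $\int_0^\infty s^{d-1}(1+s)^{-\alpha}ds=\mathrm B(d,\nu)$.

Fix $\eta\in(0,1/2)$ and suppose $\operatorname{gap}(S)\le\varepsilon\le\delta_0$. For $y\in S$, Lemma 1 bounds the integral of $1/(2r_\varepsilon)$ over $\{z:\Delta(z)\le\delta_0,\ |y-z|\le r_\varepsilon(y)\}$ by $1+\eta$. By (2), $(1+\eta)|S|\ge I(\varepsilon)-O(1)$.

Conversely, fix a small $\delta>0$ and walk from $a$ to $b$. From a point $y$, step by $2(1-\eta)r_\varepsilon(y)$ if $\Delta(y)\le\delta$, and by $r_\varepsilon(y)$ otherwise. Truncate the last step at $b$. By (A2), for small $\delta$ and $\varepsilon$, the ratio $r_\varepsilon(z)/r_\varepsilon(y)$ stays in $[1-\eta,1+\eta]$ along each step of the first kind. The visited points therefore satisfy (2). Each complete step of the first kind contributes at least $(1-\eta)/(1+\eta)$ to $I(\varepsilon)$, and there are $O(1)$ other steps. Adding a maximizer gives $N_{best}\le\frac{1+\eta}{1-\eta}I+O(1)$. Since $\eta$ is arbitrary, the result follows. ∎

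## 3. A Lower Bound for All Anytime Algorithms

### 3.1. A concave potential

Suppose that cutting a piece of length $\ell$ in two costs $w(\ell)$. The next proposition implies that reducing a long interval to pieces of length at most one costs asymptotically at least $m$ per unit length, wherever the cuts are made.

PROPOSITION 3. *There is a continuous concave function $T$ on $[0,\infty)$ with $T(0)=0$, $T(1)\ge m$ and $T(\ell)=o(\ell)$ as $\ell\to\infty$, such that*

$$T(\ell_1)+T(\ell_2)-T(\ell_1+\ell_2)\le w(\ell_1+\ell_2)\qquad(\ell_1,\ell_2>0).\tag{7}$$

*Proof.* Set $w(0)=0$ and

$$U(\ell)=\sum_{j\ge0}2^jw(2^{-j}\ell),\qquad V(\ell)=\sum_{j\ge1}2^{-j}w(2^j\ell).$$

Then $U=0$ on $[0,1]$, $V(\ell)=O(\ell^{\beta\nu})$, and

$$U(\ell)+V(\ell)=\ell P_\nu(\ell)\ge m\ell,\qquad U(\ell)-2U(\ell/2)=w(\ell)=2V(\ell/2)-V(\ell).\tag{8}$$

For a minimizer $\ell_0$ of $P_\nu$ chosen below, define

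$$T(\ell)=\begin{cases}m\ell-U(\ell)&\text{if }\ell\le\ell_0,\\ V(\ell)&\text{if }\ell\ge\ell_0.\end{cases}$$

By (8), $T$ is continuous and $m\ell-U\le T\le V$. This gives $T(1)\ge m$, and clearly $T(0)=0$ and $T(\ell)=o(\ell)$. We now choose $\ell_0$ so that $T$ is concave.

If $\nu\le1$, take $\ell_0=1$, as Proposition 1 allows. Since $w$ is concave on $[1,\infty)$, $V$ is concave on $[1/2,\infty)$. As $V(1/2)=m/2$ and $V(1)=m$, the right derivative of $V$ at $1$ is at most $m$. So $T$ is concave.

If $\nu>1$, then $w$ is $C^1$. For $\ell>1$, $w''(\ell)$ has the sign of $(1-\beta)-(1-\beta\nu)\ell^\beta$. Thus $w$ is convex on $[0,\ell_*]$ and concave on $[\ell_*,\infty)$ for some $\ell_*>1$. By periodicity we may take $\ell_0\in[\ell_*/2,\ell_*]$. Every term of $U$ is convex on $[0,\ell_*]$, and every term of $V$ is concave on $[\ell_*/2,\infty)$. Both pieces of $T$ are therefore concave. The functions $U$ and $V$ are $C^1$ on $(0,\infty)$, because $w'(\ell)=O(\ell^{\beta\nu-1})$. Since $U+V-m\ell$ has a minimum at $\ell_0$, the two pieces have the same derivative there. So $T$ is concave.

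By concavity, the left side of (7) is at most $2T(\ell/2)-T(\ell)$, where $\ell=\ell_1+\ell_2$. For $\ell\le\ell_0$ this equals $w(\ell)$ by (8). For $\ell\ge\ell_0$ it is at most $2V(\ell/2)-V(\ell)=w(\ell)$. ∎

### 3.2. The lower bound

THEOREM 1. *Let $f$ satisfy (1) and (A1)–(A3). For every deterministic or random sequence in $R$, which may depend on $f$ but not on $\varepsilon$,*

$$\limsup_{\varepsilon\to0}\frac{\mathbb E\,N(\varepsilon)}{N_{best}(\varepsilon)}\ge c(\alpha,d).$$

*Proof.* Suppose that $\mathbb E N(\varepsilon)\le CM(\varepsilon)$ for all small $\varepsilon$. By (3) and Proposition 2, it suffices to show that $C\ge md/(2\nu)$.

Let $G_k$ be the gap of the first $k$ points, with $G_0=+\infty$. This sequence is non-increasing, so exactly $N(\varepsilon)$ indices $k\ge1$ satisfy $G_{k-1}>\varepsilon$. Fix $\eta>0$ and $K,\Lambda>1$, and put

$$\lambda=(1+1/K)^\alpha,\qquad m_K=\frac{T(\lambda)}\lambda-\frac{T(K)}K.$$

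As $K\to\infty$, $m_K\to T(1)\ge m$. We take $K$ large enough that $m_K>0$. In what follows $\delta\to0$, and $K\Lambda\delta\le\delta_0$ with $\delta_0$ from Lemma 1.

Cover $E=\{\delta\le\Delta\le\Lambda\delta\}$ by disjoint blocks, from left to right. At the leftmost uncovered point $u$ of $E$, start the block

$$J=[u,u+Kh_J),\qquad h_J=2(1+\eta)^2D_J^\alpha,\qquad D_J=\Delta(u).$$

Discard the last block if it leaves $R$; its length is $O(\delta^\alpha)=o(\mu(\delta))$. By (A2), $\Delta=(1+o(1))D_J$ on $J$, uniformly over the blocks. Hence (5) gives

$$\sum_J|J|D_J^{-d}\ge(1-o(1))\,\mu(\delta)\delta^{-d}\,d\ln\Lambda.\tag{9}$$

Fix a block $J$. The first $k$ points cut it into pieces. Consider a piece of length $\ell h_J$ with midpoint $z$. All $k$ points are at distance at least $\ell h_J/2$ from $z$. If $G_k\le\delta_0$, then (2) and Lemma 1 give, for small $\delta$,

$$\ell h_J/2\le(1+\eta)r_{G_k}(z)\le(1+\eta)^2(D_J+G_k)^\alpha.$$

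Equivalently,

$$\ell^\beta\le1+G_k/D_J.\tag{10}$$

In all cases $\ell\le K$, so $D_J^\nu w(\ell)\le(K\Lambda\delta)^\nu$. Consequently, whenever $x_k$ cuts a piece of length $\ell h_J$,

$$D_J^\nu\,w(\ell)\le\min\{G_{k-1},K\Lambda\delta\}^\nu.\tag{11}$$

Follow the sum of $T(\ell)$ over the pieces of $J$ until step $n=N(\delta/K)$, which is almost surely finite. The sum starts at $T(K)$. At step $n$, (10) gives $\ell\le\lambda$ for every piece. Since $T(\ell)/\ell$ is non-increasing, the sum is then at least $KT(\lambda)/\lambda$. By (7), each cut raises it by at most $w(\ell)$. Therefore (11) yields

$$\sum_{k\le n,\ x_k\in J}\min\{G_{k-1},K\Lambda\delta\}^\nu\ge D_J^\nu Km_K=\frac{m_K|J|D_J^{-d}}{2(1+\eta)^2}.\tag{12}$$

Summed over the blocks, the left side is at most

$$\sum_{k\le n}\min\{G_{k-1},K\Lambda\delta\}^\nu=N(\delta/K)(\delta/K)^\nu+\nu\int_{\delta/K}^{K\Lambda\delta}N(\varepsilon)\varepsilon^{\nu-1}d\varepsilon.$$

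By (A3) and dominated convergence, the expectation of this quantity is at most

$$(C+o(1))\,\mu(\delta)\delta^{-d}\big(1+\nu\ln(K^2\Lambda)\big).$$

Comparing with (9) and (12), and letting $\delta\to0$, we obtain

$$C\big(1+\nu\ln(K^2\Lambda)\big)\ge\frac{m_K\,d\ln\Lambda}{2(1+\eta)^2}.$$

Now let $\Lambda\to\infty$, then $K\to\infty$ and $\eta\to0$. ∎

## 4. An Optimal Anytime Algorithm

### 4.1. Rules and tests of algorithm $HOL^*$

We keep the bounds and the selection rule of [7], and change the branching point. The algorithm first evaluates $f$ at $a$ and $b$. After $k\ge2$ evaluations, the points divide $R$ into $k-1$ closed *cells*, and $f_k$ is the best observed value.

**Upper bounding rule.** The bound of a cell $[u,v]$ of length $\ell$ is

$$H=\max_{u\le x\le v}\min\{f(u)+(x-u)^\beta,\ f(v)+(v-x)^\beta\}.$$

Considering the midpoint and the nearer endpoint, respectively, gives

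$$\min\{f(u),f(v)\}+(\ell/2)^\beta\le H\le\max\{f(u),f(v)\}+(\ell/2)^\beta.\tag{13}$$

**Optimality test.** Let $F_k\ge f^*$ be the largest bound of a cell. Put $g_k=F_k-f_k$ and $\hat g_k=\min_{2\le j\le k}g_j$. Stop if $g_k\le\varepsilon$.

**Selection rule.** Select any cell $[u_k,v_k]$ with bound $F_k$, and denote its length by $\ell_k$.

**Branching rule.** Compute

$$\nu_k=\frac{\ln k}{\ln\big((b-a)^\beta/\hat g_k\big)},$$

which is positive by (13). Let $t_k=t(\nu_k)$ if $\nu_k<\alpha$, and $t_k=1$ otherwise. Put $\tau_k=2t_k(f_k-f(u_k))^\alpha$. Evaluate $f$, and split the cell, at

$$u_k+\lfloor2\ell_k/3\rfloor_{\tau_k}.$$

If $\tau_k=0$, use the midpoint instead.

The new point always lies in the closed middle third of the cell. The number $\nu_k$ estimates the unknown $\nu$. Computing $t_k$ requires no evaluation of $f$, and an approximation with vanishing error would serve equally well below.

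### 4.2. Counting the evaluations

The results of this subsection will also be applied to $HOL^1$. A *run* follows the above rules with $\varepsilon=0$ and any choice of branching points. It is *balanced* if, for some $\rho>0$, each child has at least $\rho$ times the length of its parent. For $HOL^*$ we may take $\rho=1/3$.

Let $\widehat N(\varepsilon)$ be the first $k$ with $g_k\le\varepsilon$. Then $\widehat N(\varepsilon)\ge N(\varepsilon)$. At that step, let $\ell_\varepsilon(x)$ be the length of the cell containing $x$, called its *final cell*. Let $\ell^+_\varepsilon(x)$ be the length of the parent of that cell. We ignore the countably many evaluation points, so that

$$\widehat N(\varepsilon)-1=\int_R\frac{dx}{\ell_\varepsilon(x)}.\tag{14}$$

PROPOSITION 4. *Let $f$ satisfy (1). A balanced run either ends with $F_k=f_k=f^*$, or satisfies $\ell_k\to0$ and $F_k,f_k\to f^*$. In both cases, $\widehat N(\varepsilon)\le2+4^\alpha I(\varepsilon)/\rho$ for every $\varepsilon>0$.*

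*Proof.* There are finitely many cells of each depth, and lengths decrease geometrically with depth. In an infinite run, therefore, $\ell_k\to0$. By (13), $g_k\le(\ell_k/2)^\beta\to0$.

Suppose that $g_k>\varepsilon$ and that $x$ lies in the selected cell. Then $\varepsilon<(\ell_k/2)^\beta$ and $f^*\le F_k\le f(x)+\ell_k^\beta+(\ell_k/2)^\beta$. Hence $\Delta(x)+\varepsilon\le4(\ell_k/2)^\beta$. If $\widehat N(\varepsilon)>2$, we apply this to the parent of each final cell and get

$$\ell_\varepsilon(x)\ge2\rho\,4^{-\alpha}r_\varepsilon(x).\tag{15}$$

The bound follows from (14). ∎

Under (A1), every cell containing a maximizer $x^*$ has $H>f^*$. To see this, evaluate the minimum defining $H$ at $x^*$, or at a nearby interior point if $x^*$ is an endpoint. In particular, $g_k>0$ for all $k$. In a balanced run $F_k\to f^*$, so every such cell is eventually selected.

LEMMA 2. *Assume (A1) and (A2), and consider a balanced run. Then $f^*-f_k=o(\ell_k^\beta)$. For fixed $K$, uniformly over $\Delta(x)\le K\varepsilon$ as $\varepsilon\to0$,*

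$$\ell_\varepsilon(x)\le(2+o(1))r_\varepsilon(x),\qquad \ell_\varepsilon^+(x)\ge(2-o(1))r_\varepsilon(x).\tag{16}$$

*Proof.* Let $\ell'_k$ be the length of a cell containing a fixed maximizer at step $k$. This cell is selected at some step $k'\ge k$, so $\ell'_k\to0$. By (A2), $\Delta=o((\ell'_k)^\beta)$ at its endpoints. Thus (13) gives

$$f^*+(1-o(1))(\ell'_k/2)^\beta\le F_k\le f^*+(\ell_k/2)^\beta.$$

Hence $\ell'_k=O(\ell_k)$, which proves the first claim.

For each $\delta>0$, only finitely many cells of length at least $\delta$ are ever created. Each is either selected at some fixed step, or contains no maximizer and so has $\Delta$ bounded away from zero. Since $\widehat N(\varepsilon)\to\infty$, it follows that $\ell_\varepsilon(x)\to0$ uniformly over $\Delta(x)\le K\varepsilon$. The same holds for $\ell^+_\varepsilon(x)\le\ell_\varepsilon(x)/\rho$.

By (A2) and (13), the final cell and its parent therefore have bounds of the form $f(x)+(1+o(1))(\ell/2)^\beta$, where $\ell$ is the respective length. The bound of the final cell is at most $f^*+\varepsilon$. The parent was selected at a step $k$ with $g_k>\varepsilon$, and $k\to\infty$ uniformly because its length tends to zero. Its bound thus exceeds $f_k+\varepsilon=f^*+\varepsilon-o(\ell^+_\varepsilon(x)^\beta)$. These two facts give (16). ∎

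Let $\tau$ be a measurable function on $R$, positive almost everywhere. We say that a run is *tuned to $\tau$* if the following holds for all $K>1$ and $\eta>0$. For every $x$ with $\varepsilon/K\le\Delta(x)\le K\varepsilon$, outside a set of measure $o(\mu(\varepsilon))$, there is $j\in\mathbb Z$ with

$$\left|\frac{\ell_\varepsilon(x)}{2^j\tau(x)}-1\right|\le\eta,\qquad\left|\frac{\ell^+_\varepsilon(x)}{2^{j+1}\tau(x)}-1\right|\le\eta.\tag{17}$$

LEMMA 3. *Assume (A1)–(A3). For a balanced run tuned to $\tau$, and every fixed $\sigma>1$,*

$$\int_R\frac{dx}{\lfloor2\sigma r_\varepsilon(x)\rfloor_{\tau(x)}}-o(M(\varepsilon))\le\widehat N(\varepsilon)\le\int_R\frac{dx}{\lfloor2r_\varepsilon(x)/\sigma\rfloor_{\tau(x)}}+o(M(\varepsilon)).$$

*Proof.* Fix $K$, and take $\eta$ small in terms of $\sigma$. For small $\varepsilon$, (16) and (17) give $2^j\tau\le2\sigma r_\varepsilon$ and $2^{j+1}\tau>2r_\varepsilon/\sigma$. At the points where they apply, therefore,

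$$(1-\eta)\lfloor2r_\varepsilon/\sigma\rfloor_\tau\le\ell_\varepsilon\le(1+\eta)\lfloor2\sigma r_\varepsilon\rfloor_\tau.$$

By (15), the reciprocals of all three terms are $O(1/r_\varepsilon)$ on the whole of $R$. So the exceptional set contributes $o(M(\varepsilon))$ to their integrals, and (6) controls the set where $\Delta\notin[\varepsilon/K,K\varepsilon]$. Use (14), then let $\eta\to0$ and $K\to\infty$. ∎

### 4.3. Convergence of $HOL^*$

THEOREM 2. *Let $N_*(\varepsilon)$ be the number of evaluations of $HOL^*$ at tolerance $\varepsilon$. For every $f$ satisfying (1), its two bounds reach or converge to $f^*$ when $\varepsilon=0$, and $N_*(\varepsilon)\le2+3\cdot4^\alpha I(\varepsilon)$ when $\varepsilon>0$. If $f$ also satisfies (A1)–(A3), then*

$$\lim_{\varepsilon\to0}\frac{N_*(\varepsilon)}{N_{best}(\varepsilon)}=c(\alpha,d).$$

*Proof.* The first assertions are Proposition 4. Assume (A1)–(A3). The first $k$ points have gap at most $\hat g_k$, so

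$$N_{best}(\hat g_k)\le k<N_*(\hat g_k/2).$$

By Propositions 2 and 4, $\ln k/\ln(1/\hat g_k)\to\nu$, and so $\nu_k\to\nu$. By Proposition 1, $t_k\to t:=t(\nu)$ modulo powers of two.

We claim that the run is tuned to $\tau(x)=2t\Delta(x)^\alpha$. This function is positive almost everywhere, since $d>0$ forces $\mu(0)=0$.

Fix $K>1$ and an integer $n\ge1$, and let $\varepsilon/K\le\Delta(x)\le K\varepsilon$. By (15) and (16), for small $\varepsilon$,

$$c_1\varepsilon^\alpha\le\ell_\varepsilon(x)\le\ell_\varepsilon^+(x)\le c_2\varepsilon^\alpha,$$

where $c_1,c_2>0$ depend only on $K$ and $\alpha$. Let $Q(x)$ be the first cell containing $x$ whose length is at most $3^{n+1}c_2\varepsilon^\alpha$. Its length exceeds $3^nc_2\varepsilon^\alpha$. Consider the chain of cells from $Q(x)$ to the final cell. The parent of the final cell lies more than $n$ generations below $Q(x)$. The total number of generations in the chain is bounded independently of $\varepsilon$ and $x$.

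Each cell of the chain has length of order $\varepsilon^\alpha$, so the steps at which these cells are split tend to infinity uniformly. At such a step, Lemma 2 and (A2) give

$$f_k-f(u_k)=\Delta(x)+o(\varepsilon)=(1+o(1))\Delta(x).$$

Thus $\tau_k=(1+o(1))\tau(x)$ modulo powers of two, uniformly in $x$.

Call a cell *aligned* if its length is $(1+o(1))2^j\tau(x)$ for some integer $j$. The branching rule makes the left child of every such split aligned. Suppose next that the cell being split is aligned and has length $\ell$. Then some number $2^i\tau_k$ equals $(1+o(1))\ell/2$. It lies in $(\ell/3,2\ell/3]$, so it is $\lfloor2\ell/3\rfloor_{\tau_k}$. Both children are then aligned and have length $(1+o(1))\ell/2$. The errors remain $o(1)$ because the number of generations is bounded.

It follows that (17) holds for small $\varepsilon$, unless $x$ belongs to the right child in each of the first $n$ generations below $Q(x)$. Such points fill at most a fraction $(2/3)^n$ of $Q(x)$. Distinct cells $Q(x)$ have disjoint interiors, and by (A2) they lie in $\{\Delta\le2K\varepsilon\}$. The exceptional set thus has measure at most

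$$(2/3)^n\mu(2K\varepsilon)=\big((2/3)^n(2K)^d+o(1)\big)\mu(\varepsilon).$$

As $n$ is arbitrary, the claim follows.

For $\sigma>0$ and $s=\Delta(x)/\varepsilon$, we have

$$\lfloor2\sigma r_\varepsilon(x)\rfloor_{\tau(x)}=2\sigma\varepsilon^\alpha\lfloor(1+s)^\alpha\rfloor_{(t/\sigma)s^\alpha}.$$

Hence (4), (5) and (6) give

$$\int_R\frac{dx}{\lfloor2\sigma r_\varepsilon\rfloor_{\tau}}\sim\frac{d\,P_\nu(t/\sigma)}{2\sigma\nu}M(\varepsilon).$$

Apply Lemma 3 and let $\sigma\to1$. This yields $N_*(\varepsilon)\sim\frac{md}{2\nu}M(\varepsilon)$, and Proposition 2 completes the proof. ∎

In particular, suppose that (A1) and (A2) hold and that $\mu(\delta)\sim A\delta^d$ with $A>0$ and $0<d<\alpha$. Then the best gap reported by $HOL^*$ within $k$ evaluations satisfies

$$\hat g_k\sim\left(\frac{A\,m\,d}{2\nu k}\right)^{1/\nu}.$$

By Theorem 1, no sequence of evaluation points has a smaller value of $\limsup_k k^{1/\nu}G_k$.

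## 5. Comparison with $HOL^1$

Algorithm $HOL^1$ splits the selected cell at its *peak point* $p_k$, defined by

$$f(u_k)+(p_k-u_k)^\beta=F_k=f(v_k)+(v_k-p_k)^\beta.\tag{18}$$

We charge it one evaluation per split and write $N_{hol}$ for the corresponding count $\widehat N$.

PROPOSITION 5. *Let $f$ be nondegenerate and satisfy (1). Then $N_{hol}(\varepsilon)/N_{best}(\varepsilon)=\Phi(\ln\varepsilon)+o(1)$, where $\Phi$ is continuous and periodic with mean $1/\ln2$. In particular,*

$$\limsup_{\varepsilon\to0}\frac{N_{hol}(\varepsilon)}{N_{best}(\varepsilon)}\ge\frac1{\ln2}>c(\alpha,1/2).$$

*Proof.* Since $F_k>f^*$, each peak point is interior to its cell. We first show that $\ell_k\to0$. By compactness, the distance from $p_k$ to the earlier points tends to zero. If $\ell_k\not\to0$, then along a subsequence $u_k\to u$ and $v_k\to v>u$, with $p_k\to u$, say. Now (18) gives $f(u)=f^*=f(v)+(v-u)^\beta$, contrary to (A1).

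By (13), one endpoint of the selected cell has $\Delta\le\ell_k^\beta$. The cell thus lies within $O(\ell_k^{\beta/2})$ of a maximizer, and $|f(v_k)-f(u_k)|=O(\ell_k^{1+\beta/2})$. By (18), the fraction $q=(p_k-u_k)/\ell_k$ satisfies $q^\beta-(1-q)^\beta=O(\ell_k^{1/2})$. Hence $q=1/2+O(\ell_k^{1/2})$. The run is therefore balanced, and these errors are summable along every branch.

Index by $i$ the pairs consisting of a maximizer and one of its two sides. Let $Q_{i,j}$ be the cell of depth $j$ containing a one-sided neighborhood of type $i$. By summability, $2^j|Q_{i,j}|$ tends to some $\tau^{(i)}>0$. Moreover, every descendant of $Q_{i,j}$ at depth $j'$ has length $2^{-j'}\tau^{(i)}(1+O(|Q_{i,j}|^{1/2}))$. The run is thus tuned to a function equal to $\tau^{(i)}$ on a fixed one-sided neighborhood of each type $i$.

On that neighborhood, $\{\Delta\le\delta\}$ has measure $(\omega_i+o(1))\mu(\delta)$. Here the weights $\omega_i$ are proportional to $|f''(x^*)|^{-1/2}$ and sum to one. Write $\{\cdot\}$ for the fractional part, so that $y/\lfloor y\rfloor_\tau=2^{\{\log_2(y/\tau)\}}$, and define

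$$\Pi(y)=\frac1{\mathrm B(1/2,\nu)}\int_0^\infty\frac{2^{\{y+\alpha\log_2(1+s)\}}}{\sqrt s\,(1+s)^\alpha}\,ds.$$

This function is continuous and $1$-periodic, with mean $\int_0^12^ydy=1/\ln2$.

Apply (5) and (6) on each neighborhood. The convergence is uniform in $y$, because the test functions have uniformly bounded variation on compact intervals. Lemma 3, with $\sigma\to1$, now gives

$$\frac{N_{hol}(\varepsilon)}{N_{best}(\varepsilon)}=\sum_i\omega_i\,\Pi\big(\log_2(2\varepsilon^\alpha/\tau^{(i)})\big)+o(1).$$

The final strict inequality comes from Proposition 1. ∎

TABLE I. Asymptotic ratios to $N_{best}$ for nondegenerate functions

| $1/\alpha$ | Optimal constant $c(\alpha,1/2)$, attained by $HOL^*$ | Mean ratio of $HOL^1$ |
|---|---|---|
| 1.00 | 1.340 | 1.443 |
| 0.75 | 1.408 | 1.443 |
| 0.50 | between 1.439 and $1/\ln 2$ | 1.443 |

The first two constants in Table I are rounded values of (3) with $m=P_\nu(1)$. The third is estimated in the appendix. Algorithm $HOL^*$ has no asymptotic oscillation and improves on the mean ratio of $HOL^1$, but only by a small margin. By Theorem 1, the rest of the loss is incurred by every anytime algorithm. We do not know the corresponding constants in several variables.

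## 6. Appendix

*Proof of Proposition 1.* Fix $\kappa=1-\beta\nu>0$. For $\gamma>-1$, let $\psi_\gamma(s)=e^{-\kappa s}(1-e^{-\beta s})^\gamma$ for $s>0$, and $\psi_\gamma(s)=0$ otherwise. Put

$$p_\gamma(s)=\sum_{j\in\mathbb Z}\psi_\gamma(s+j\ln2),$$

so that $p_\nu(s)=P_\nu(e^s)$. For $\gamma>0$, the function $p_\gamma$ is continuous. With $\zeta=\kappa+\beta\gamma$ and any constant $C$, it satisfies

$$\big(e^{\zeta s}(p_\gamma(s)-C)\big)'=e^{\zeta s}\big(\beta\gamma\,p_{\gamma-1}(s)-\zeta C\big).\tag{19}$$

This identity holds on $(0,\ln2)$, and everywhere if $\gamma>1$.

We claim that, for $\gamma>0$, $p_\gamma$ takes each value at most twice per period. If $\gamma\le1$, then $p_{\gamma-1}$ is strictly decreasing on $(0,\ln2)$, and the claim follows from (19) and Rolle's theorem. If $\gamma>1$, three solutions of $p_\gamma=C$ divide the circle $\mathbb R/(\ln2)\mathbb Z$ into three arcs. Rolle's theorem then gives three solutions of $p_{\gamma-1}=\zeta C/(\beta\gamma)$. The claim follows by induction on $\lceil\gamma\rceil$.

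If $p_\nu$ had two minimizers on the circle, it would take values slightly above its minimum at least four times. So the minimizer is unique. Its continuity in $\nu$ follows from uniqueness, compactness of the circle and the joint continuity of $P_\nu(\ell)$.

For $\nu\le1$, the function $\ell P_\nu(\ell)=\sum_{j\ge0}2^{-j}w(2^j\ell)$ is concave on $[1,2]$. It agrees with $\ell P_\nu(1)$ at both ends, so $t(\nu)=1$.

To prove (4), note that $1/\lfloor y\rfloor_\tau$ is the sum of $1/(2^j\tau)$ over all $j$ with $2^j\tau>y$. The inequality $2^jts^\alpha>(1+s)^\alpha$ holds exactly when $2^jt>1$ and $s>((2^jt)^\beta-1)^{-1}$. Integrating $s^{-\nu-1}/(2^jt)$ over this range gives $w(2^jt)/(\nu2^jt)$. Summing over $j$ gives (4).

By (4), $P_\nu(t)/(\nu\mathrm B(d,\nu))$ is the average of

$$2^{\{\alpha\log_2(1+1/s)-\log_2t\}}$$

under the probability density $s^{d-1}(1+s)^{-\alpha}/\mathrm B(d,\nu)$. It therefore exceeds $1$, and its mean over $\log_2t\in[0,1]$ is $1/\ln2$. As it is not constant, its minimum is less than $1/\ln2$. ∎

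*The case $\alpha=2$, $d=1/2$.* The substitution $z=e^{-\beta s}$ shows that the $n$-th Fourier coefficient of $p_\nu$ is $(\alpha/\ln2)\mathrm B(d+iy_n,\nu+1)$, where $y_n=2\pi\alpha n/\ln2$. In the present case, for $n\ne0$, its modulus divided by the mean of $p_\nu$ is

$$\frac2{\sqrt\pi}\left|\frac{\Gamma(1/2+iy_n)}{\Gamma(3+iy_n)}\right|=\frac2{\sqrt\pi}\left(\frac{\tanh\pi y_n}{y_n(1+y_n^2)(4+y_n^2)}\right)^{1/2}\le\frac2{\sqrt\pi}|y_n|^{-5/2}.$$

These bounds sum to less than $0.0022$. Hence $c(2,1/2)>0.9978/\ln2>1.439$.
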